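\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,upgreek,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title[Ergodic mean-field games with measurable data]{Ergodic mean-field games with unbounded and measurable data: a corrected theorem and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Kouhkouh asserts that an ergodic mean-field game system in $\R^m$ is solvable if and only if the average cost attains its minimum over invariant measures. We show that it is false as stated: both implications can fail for a non-convex control set, and the growth exponent claimed for the value function is in general too small. For convex control sets, and with the sharp exponent, we give a short proof which uses the maximum principle in place of duality. Several of the original hypotheses are not needed. The proof shows that the original weak-$*$ continuity hypothesis then makes the data independent of the control. We therefore also prove existence without that hypothesis, for an uncontrolled diffusion matrix, under pointwise continuity and a Filippov convexity condition.
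\end{abstract}

\maketitle

\section{Introduction}

We consider the ergodic mean-field game (MFG) system
\begin{equation}\label{eq:mfg}
\min_{\alpha\in A}\{-\mathcal L_\alpha u(x)+f(x,\alpha,q)\}=c
\quad\text{and}\quad \mathcal L^*_\upalpha q=0\qquad\text{in }\R^m,
\end{equation}
where $A\subset\R^k$ is compact and nonempty, and
\[
\mathcal L_\alpha\varphi=\tr\big(a(x,\alpha)D^2\varphi\big)+b(x,\alpha)\cdot\nabla\varphi .
\]
The unknowns are a constant $c$, a function $u$, a probability measure $q$, and a feedback $\upalpha$ in the set $\mathcal A$ of Borel maps from $\R^m$ to $A$. The first equation holds almost everywhere. The second means that $\langle\mathcal L_\upalpha\varphi,q\rangle=0$ for all $\varphi\in C_0^\infty(\R^m)$, where $\langle g,q\rangle=\int g\,dq$.

Our notation follows \cite{K}. Thus $W^{r,j}$ is the Sobolev space with $j$ derivatives in $L^r$, and Sobolev exponents are always finite. We write $\mathcal M_d^+$ for the finite non-negative measures with finite moment of order $d$, and $\mathcal P_d$ for the probability measures among them. We call $(q,\upalpha)\in\mathcal P_d\times\mathcal A$ \emph{feasible} if $\mathcal L_\upalpha^*q=0$. Given an exponent $\kappa$, consider two statements.
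\begin{enumerate}[label=(\Roman*)]
\item The cost $\langle f(\cdot,\upalpha(\cdot),q),q\rangle$ attains its minimum over the feasible pairs.
\item System \eqref{eq:mfg} has a solution $(c,u,q,\upalpha)$ such that
\begin{enumerate}[label=(\alph*)]
\item $c=\langle f(\cdot,\upalpha(\cdot),q),q\rangle$;
\item $u\in W^{r,2}_\loc(\R^m)$ for all $r\ge1$, and $|u(x)|\le K(1+|x|^\kappa)$ for some $K$;
\item $q$ has a density in $W^{s,1}_\loc(\R^m)$ for all $s>m$;
\item $\upalpha(x)$ achieves the minimum in \eqref{eq:mfg} for a.e.\ $x$.
\end{enumerate}
\end{enumerate}
Theorem 4.1 of Kouhkouh \cite{K} asserts that (I) and (II) are equivalent, with $\kappa=d+1-\theta$, under the assumptions (A), (B), (C), (A*) recalled below. It adds that $u$ is unique up to a constant, for the given $c$, if the minimizer in (I) is unique, $b$ is locally Lipschitz and $\theta=1$.

We do not prove that statement as printed, because it is false. It needs two corrections.
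\begin{itemize}
\item \emph{The control set.} For $A=\{-1,1\}$ each of the two implications can fail (Example \ref{ex:nonconvex}). The proof of \cite[Lemma 3.4]{K} uses that $\mathcal A$ is weak-$*$ compact. This forces $A$ to be convex, since feedbacks oscillating evenly between two points of $A$ converge weak-$*$ to their midpoint. We make convexity an explicit hypothesis.
\item \emph{The exponent.} The sharp value is $d+2-\chi$, where $\chi$ is the exponent in (A4). It equals $d+1-\theta$ when $\chi=\theta+1$. For every other admissible choice of $(d,\chi,\theta)$ there are data for which the printed exponent fails (Example \ref{ex:growth}).
\end{itemize}

Our \textbf{main result} (Theorem \ref{thm:main}) is that these two corrections suffice:

\smallskip
\noindent\emph{Assume (A) and (B), let $A$ be convex, and let $\kappa=d+2-\chi$. Then (I) and (II) both hold, with the same pairs $(q,\upalpha)$. Moreover $c$ and $q$ are unique, and $u$ is unique up to a constant.}
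\smallskip

Neither (C), nor (A*), nor the extra hypotheses for uniqueness are needed. The proof has two ingredients. For convex $A$, assumption (B) makes the data independent of the control, so that \eqref{eq:mfg} reduces to a linear Poisson equation. That equation is solved with a single barrier, and its solvability yields the invariant measure as well.

The reduction shows that (B) is much more restrictive than it looks. For this reason we also prove (I) and (II) under assumptions (D), which allow the drift and the cost to depend on the control (Theorem \ref{thm:control}). This extension plays no part in the proof of the main result.

\subsection{Assumptions}

\emph{Assumptions (A).} The maps $a$, $b$ and $f(\cdot,\cdot,\mu)$ are Borel on $\R^m\times A$, and the following hold uniformly in $\alpha$.
\begin{description}
\item[A1] $a=\varrho\varrho^\top$ with $\varrho$ continuous in $x$, and $b$ is locally bounded.
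\item[A2] $a(\cdot,\alpha)\in W^{p,1}_\loc(\R^m)$ for $p>m$.
\item[A3] $\underline\Lambda|\xi|^2\le\xi\cdot a(x,\alpha)\xi\le\overline\Lambda|\xi|^2$, with $\underline\Lambda>0$.
\item[A4] $b(x,\alpha)\cdot x\le\gamma_1-\gamma_2|x|^\chi$, with $\gamma_1,\gamma_2,\chi>0$.
\item[A5] $|f(x,\alpha,\mu)|\le K_\mu(1+|x|)^d$ for each $\mu\in\mathcal M_d^+$ with $\mu\ll dx$, where $d\ge1$.
\item[A6] $|b(x,\alpha)|\le K_b(1+|x|)^\theta$, with $\theta\in[0,d]$.
\end{description}
In \cite{K}, joint measurability of $f$ is implicit, and (A5) is an integrability condition which is then explained to mean growth of order $d$. We adopt that meaning. We read (A2) as holding for every $p>m$. If it holds for just one such $p$, our proofs are unchanged and give (II-c) with $s=p$. Note that (A4) and (A6) imply $\chi\le\theta+1$, so that $d+2-\chi\ge d+1-\theta\ge1$.

\smallskip
\emph{Assumptions (B).} Give $\mathcal A$ the weak-$*$ topology of $L^\infty$, and let $\mu_\upalpha$ denote the invariant probability measure of $\mathcal L_\upalpha$. For each $\upalpha\in\mathcal A$, the maps sending $\upbeta\in\mathcal A$ to
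\[
f(\cdot,\upbeta(\cdot),\mu_\upalpha),\qquad a^{ij}(\cdot,\upbeta(\cdot)),\qquad(\partial_{x_j}a^{ij})(\cdot,\upbeta(\cdot)),\qquad b^i(\cdot,\upbeta(\cdot))
\]
are continuous at $\upalpha$ for the \emph{norm} of $L^\ell(\mu_\upalpha)$, with $\ell=1,4,2,2$ respectively. The third function has polynomial growth.

\smallskip
The next two assumptions of \cite{K} matter only for the counterexamples.

\emph{Assumptions (C).} At each $\mu\in\mathcal M_d^+$ with $\mu\ll dx$, the map $f(x,\alpha,\cdot)$ is Fr\'echet differentiable in total variation (TV), $\sup_\alpha\|D_\mu f(\cdot,\alpha,\mu)\|\in L^1(\mu)$, and $\langle D_\mu f(\cdot,\alpha,\mu)[h],\mu\rangle\le0$ for all $h\in\mathcal M_d^+$.

\emph{Assumption (A*).} The domain of the closure of $(\mathcal L_\upalpha,C_0^\infty)$ in $L^1(\mu_\upalpha)$ does not depend on $\upalpha$.

\subsection{Related results}

Mean-field games were introduced in \cite{HMC,LL}. The only earlier argument we know for the theorem discussed here is that of \cite{K}. It uses conjugate duality with a constraint qualification, tangent cones in spaces of measures, $L^1$ semigroups, an estimate on distances between invariant measures, and a Liouville theorem for viscosity solutions. Our proof of Theorem \ref{thm:main} quotes only local linear elliptic theory and measurable selection. Everything concerning behaviour at infinity is proved below.

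The individual techniques are not new. The Poisson equation in $\R^m$ is studied in \cite{PV,BRS}. Lemma \ref{lem:liouville} is the classical Lyapunov function argument; see \cite{BC} for nonlinear versions. Obtaining a bound by normalization and the strong maximum principle is standard in ergodic problems; see \cite{AL}. Invariant measures are built from a linear functional of the data in \cite{F,AFL}, in the context of homogenization. Concave truncation of a Lyapunov function is a familiar tool from \cite{BKRS}, and rapidly oscillating controls are the basis of relaxation theory \cite{W}.

The closest result to Theorem \ref{thm:control} is due to Arapostathis, Biswas and Carroll \cite{ABC}, who apply the Kakutani--Fan--Glicksberg theorem to ergodic games with data locally Lipschitz in $x$. Lacker \cite{La} combines relaxed controls with Filippov's convexity condition on a finite horizon, and also treats measurable data. We follow their scheme, but take a fixed point of the policy improvement map, used as an algorithm for MFGs in \cite{CCG}. In this way only linear equations have to be solved.

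\textbf{Section \ref{sec:known}} lists the results we quote. \textbf{Section \ref{sec:prelim}} treats the linear problem and the effect of (B). \textbf{Section \ref{sec:main}} contains the two theorems and the counterexamples.

\section{Survey of known results}\label{sec:known}

Let $B_R$ be the open ball of radius $R$ centred at $0$. In this section $L=\tr(aD^2)+b\cdot\nabla$ has Borel coefficients on $\R^m$, with $a$ symmetric and satisfying (A3), and $b$ locally bounded.

\subsection{Local elliptic theory}

The first theorem collects \cite[Theorems 9.1, 9.6, 9.11, 9.15 and Lemma 9.16]{GT}.

\begin{theorem}\label{thm:GT}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $u\in W^{m,2}_\loc(\Omega)$ satisfy $Lu\ge0$ a.e.\ in an open set $\Omega$. If $\Omega$ is bounded and $u\in C(\overline\Omega)$, then $u\le\max_{\partial\Omega}u$. If $\Omega$ is connected and $u$ attains its maximum in $\Omega$, then $u$ is constant.
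\item If $a$ is continuous and $g\in L^\infty(B_R)$, the problem $Lu=g$ in $B_R$, $u=0$ on $\partial B_R$, has a solution lying in $W^{r,2}(B_R)$ for all $r$.
\item If $a$ is continuous, $u\in W^{r,2}_\loc(B_{2R})$ for some $r>1$, and $u$ and $Lu$ are bounded, then for every $r$
\[
\|u\|_{W^{r,2}(B_R)}\le C\big(\|u\|_{L^\infty(B_{2R})}+\|Lu\|_{L^\infty(B_{2R})}\big),
\]
where $C$ depends only on $m,r,R,a$ and a bound for $|b|$ on $B_{2R}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[\S2]{BKR}, \cite[\S\S1.5--1.6]{BKRS}}]\label{thm:BKR}
A probability measure $\mu$ with $L^*\mu=0$ has a density. If $a\in W^{p,1}_\loc$ for some $p>m$, the density belongs to $W^{p,1}_\loc$, and in particular is locally bounded.
\end{theorem}

\subsection{Measurable selection}

We use the Jankov--von Neumann theorem in the following form \cite[Theorems 18.1 and 21.10]{Ke}.

\begin{theorem}\label{thm:sel}
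The projection $P\subset\R^m$ of a Borel set $S\subset\R^m\times A$ is Lebesgue measurable, and there is $\upalpha\in\mathcal A$ with $(x,\upalpha(x))\in S$ for a.e.\ $x\in P$.
\end{theorem}

\section{Preliminary results}\label{sec:prelim}

From now on $\kappa=d+2-\chi$ and $V_\ell(x)=(1+|x|^2)^{\ell/2}$. Let $\mathcal X$ be the space of functions of polynomial growth that lie in $W^{r,2}_\loc(\R^m)$ for all $r$. Such functions are $C^1$.

\subsection{A Liouville property}

Let $L$ be as in Section \ref{sec:known}, with $b$ satisfying (A4). For $\ell>0$, differentiation gives $LV_\ell\le(C_\ell-\ell\gamma_2|x|^\chi)V_{\ell-2}$. Hence there are $R_\ell,\eta_\ell>0$, depending only on $\ell$, $m$ and the constants in (A3) and (A4), such that
\begin{equation}\label{eq:lyap}
LV_\ell\le-\eta_\ell V_{\ell+\chi-2}\qquad\text{outside }B_{R_\ell}.
\end{equation}
For $\ell=\kappa$ the right-hand side is $-\eta_\kappa V_d$, which explains the choice of $\kappa$.

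\begin{lemma}\label{lem:liouville}
Let $w\in\mathcal X$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $w=o(V_\ell)$ at infinity, $R\ge R_\ell$, and $Lw\ge0$ a.e.\ outside $B_R$, then $w\le\max_{\overline B_R}w$ in $\R^m$.
\item If $Lw\ge0$ a.e.\ in $\R^m$, then $w$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\varepsilon>0$, the function $w-\varepsilon V_\ell$ is a subsolution outside $B_R$ and tends to $-\infty$. By the maximum principle on large annuli, it is at most $\max_{\overline B_R}w$. Let $\varepsilon\to0$.

(ii) By (i) with $\ell$ large, $w$ attains its maximum. Apply Theorem \ref{thm:GT}(i).
\end{proof}

\subsection{The Poisson equation}

Fix a matrix $a(x)$ satisfying (A1)--(A3). Let $\mathcal B$ be the set of Borel vector fields $b(x)$ satisfying (A4) and (A6) with the given constants, and put $L_b=\tr(aD^2)+b\cdot\nabla$. Let $\mathcal G$ be the space of Borel functions $g$ with $|g|\le KV_d$ for some $K$. For functions or vector fields, we write $g_n\rightharpoonup g$ if this bound holds with a common $K$ and $g_n\to g$ weak-$*$ in $L^\infty$ on every ball.

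\begin{proposition}\label{prop:poisson}
For $b\in\mathcal B$ and $g\in\mathcal G$ there is exactly one pair $(c,u)\in\R\times\mathcal X$ with
\begin{equation}\label{eq:poisson}
L_bu+c=g\quad\text{a.e.\ in }\R^m,\qquad u(0)=0,
\end{equation}
and $u=O(V_\kappa)$. If $b_n\rightharpoonup b$ in $\mathcal B$ and $g_n\rightharpoonup g$, the corresponding pairs converge to $(c,u)$ in $\R\times C^1_\loc$.
\end{proposition}

\begin{proof}
\emph{Step 1. (Uniqueness)} Suppose that $(e,v)\in\R\times\mathcal X$ solves \eqref{eq:poisson} with $g=0$. Then $v$ or $-v$ is a subsolution, so $v$ is constant by Lemma \ref{lem:liouville}. Hence $(e,v)=(0,0)$.

\emph{Step 2. (Existence)} Let $R=\max(R_\kappa,R_{\kappa+1})$ and $n>R$. Solve $L_by_n=g$ and $L_bz_n=1$ in $B_n$ with zero boundary values. By Theorem \ref{thm:GT}(i), $z_n(0)<0$. Put $c_n=y_n(0)/z_n(0)$ and $u_n=y_n-c_nz_n$. Then $L_bu_n+c_n=g$ in $B_n$, and $u_n$ vanishes at $0$ and on $\partial B_n$. Set
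\[
M_n=1+|c_n|+\max_{\overline B_R}|u_n|,\qquad C=1+(K+1)/\eta_\kappa .
\]
We have $|L_bu_n|\le(K+1)M_nV_d$. So by \eqref{eq:lyap} the functions $\pm u_n-CM_nV_\kappa$ are subsolutions in $B_n\setminus\overline B_R$. They are non-positive on $\overline B_R$ and on $\partial B_n$. Therefore
\begin{equation}\label{eq:barrier}
|u_n|\le CM_nV_\kappa .
\end{equation}
By Theorem \ref{thm:GT}(iii), a subsequence of $(1,c_n,u_n)/M_n$ tends to a limit $(t,e,v)$, the last component converging in $C^1_\loc$ and weakly in every $W^{r,2}_\loc$. The limit satisfies
\[
L_bv+e=tg,\qquad v(0)=0,\qquad|v|\le CV_\kappa,\qquad t+|e|+\max_{\overline B_R}|v|=1 .
\]
If $t=0$, Step 1 contradicts the last identity. So $t>0$, and $(e,v)/t$ solves \eqref{eq:poisson}.

\emph{Step 3. (Continuity)} Let now $(c_n,u_n)$ be the solution in $\R^m$ for $(b_n,g_n)$, and define $M_n$ as before. Since $u_n=O(V_\kappa)$, Lemma \ref{lem:liouville}(i) with $\ell=\kappa+1$ applies to $\pm u_n-CM_nV_\kappa$ and gives \eqref{eq:barrier} again. The passage to the limit is the same: $b_n\cdot\nabla u_n/M_n$ converges weakly to $b\cdot\nabla v$ because the gradients converge locally uniformly. Thus every subsequence of $(c_n,u_n)$ has a further subsequence converging to the unique solution of \eqref{eq:poisson}.
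\end{proof}

\subsection{The invariant measure}

\begin{proposition}\label{prop:measure}
For $b\in\mathcal B$ there is exactly one probability measure $\mu$ with $L_b^*\mu=0$. It belongs to $\mathcal P_d$ and has the same null sets as Lebesgue measure. The constant in \eqref{eq:poisson} is $c=\langle g,\mu\rangle$.
\end{proposition}

\begin{proof}
Write $c(g)$ for the constant in \eqref{eq:poisson}. It is linear in $g$, with $c(1)=1$ and $c(L_b\varphi)=0$ for $\varphi\in C_0^\infty$. If $g\ge0$ and $c(g)\le0$, then $L_bu\ge0$, so $u$ is constant and $g=c(g)=0$ a.e. By Proposition \ref{prop:poisson}, $c(g_n)\to c(g)$ whenever $0\le g_n\uparrow g\in\mathcal G$.

It follows that $\mu(E)=c(\one_E)$ defines a probability measure with the same null sets as Lebesgue measure. Approximation by simple functions gives $c(g)=\langle g,\mu\rangle$ for all $g\in\mathcal G$. In particular $\langle V_d,\mu\rangle<\infty$ and $L_b^*\mu=0$.

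Let $\mu'$ be any probability measure with $L_b^*\mu'=0$. Its density is locally bounded by Theorem \ref{thm:BKR}. So, by mollification, $\langle L_b\varphi,\mu'\rangle=0$ for all compactly supported $\varphi\in\mathcal X$. Let $g$ be bounded, let $(c,u)$ solve \eqref{eq:poisson}, and put $w=u+\varepsilon V_{\kappa+1}$. Then $w\to+\infty$ at infinity, and $L_bw\le g-c+\varepsilon C'$, where $C'=\sup L_bV_{\kappa+1}$ is finite by \eqref{eq:lyap}. Choose a smooth concave $\zeta$ with $\zeta'=1$ on $(-\infty,-1]$ and $\zeta=0$ on $[0,\infty)$. The function $\zeta(w-N)$ has compact support, so
\[
0=\langle L_b[\zeta(w-N)],\mu'\rangle\le\langle\zeta'(w-N)(g-c+\varepsilon C'),\mu'\rangle .
\]
Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\langle g,\mu'\rangle\ge c=\langle g,\mu\rangle$. The same holds for $-g$, so $\mu'=\mu$.
\end{proof}

\subsection{A rigidity property}

\begin{lemma}\label{lem:rigid}
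Assume (A) and (B), and let $A$ be convex. Let $\bar\alpha$ lie in the relative interior of $A$, and let $\mu$ be the invariant probability measure of $\mathcal L_{\bar\alpha}$. Then for a.e.\ $x$ the map
\[
\alpha\mapsto\phi(x,\alpha)=\big(a(x,\alpha),\,b(x,\alpha),\,f(x,\alpha,\mu)\big)
\]
is constant on $A$.
\end{lemma}

\begin{proof}
Let $\upalpha\in\mathcal A$. For a large integer $N$, the feedback $\upalpha'=\bar\alpha-(\upalpha-\bar\alpha)/(N-1)$ takes its values in $A$. The indicators of the sets $E_n=\{x:\lfloor nx_1\rfloor\in N\mathbb Z\}$ converge weak-$*$ to $1/N$. Let $\upbeta_n$ equal $\upalpha$ on $E_n$ and $\upalpha'$ elsewhere. Then $\upbeta_n$ converges weak-$*$ to $\frac1N\upalpha+\frac{N-1}N\upalpha'=\bar\alpha$. By (B) at the constant feedback $\bar\alpha$,
\begin{align*}
\frac1N\int|\phi(x,\upalpha(x))-\phi(x,\bar\alpha)|\,d\mu
&=\lim_n\int_{E_n}|\phi(x,\upalpha(x))-\phi(x,\bar\alpha)|\,d\mu\\
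&\le\lim_n\int|\phi(x,\upbeta_n(x))-\phi(x,\bar\alpha)|\,d\mu=0 .
\end{align*}
The first equality uses $\phi=O(V_d)$, $\mu\in\mathcal P_d$ and $\mu\ll dx$. Since also $dx\ll\mu$, we get $\phi(x,\upalpha(x))=\phi(x,\bar\alpha)$ a.e., for every $\upalpha\in\mathcal A$. By Theorem \ref{thm:sel}, the projection of $\{(x,\alpha):\phi(x,\alpha)\ne\phi(x,\bar\alpha)\}$ is then a null set.
\end{proof}

\section{Main result: ergodic MFG system}\label{sec:main}

\subsection{Existence and uniqueness}

\begin{theorem}\label{thm:main}
Assume (A) and (B), let $A$ be convex, and let $\kappa=d+2-\chi$. Then (I) and (II) both hold. A pair $(q,\upalpha)$ is a minimizer in (I) if and only if it is part of a solution in (II). All these solutions have the same $c$, the same $q$, and the same $u$ up to an additive constant.
\end{theorem}

\begin{remark}
When $A$ is convex and $\chi=\theta+1$, as for drifts of Ornstein--Uhlenbeck type, this gives the conclusions of \cite[Theorem 4.1 and Corollary 4.4]{K} exactly as printed.
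\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\bar\alpha$ and $\mu$ as in Lemma \ref{lem:rigid}, and put $L=\mathcal L_{\bar\alpha}$ and $g=f(\cdot,\bar\alpha,\mu)\in\mathcal G$.

\emph{Step 1. (The minimization problem)} For every $\upalpha\in\mathcal A$, the coefficients of $\mathcal L_\upalpha$ and $L$ agree a.e. Probability solutions of $\mathcal L_\upalpha^*q=0$ have densities by Theorem \ref{thm:BKR}, so by Proposition \ref{prop:measure} the only one is $\mu$. The feasible pairs are thus the pairs $(\mu,\upalpha)$ with $\upalpha\in\mathcal A$. All have cost $\langle g,\mu\rangle$, so all are minimizers.

\emph{Step 2. (The system)} Let $(c,u)$ be the solution of $Lu+c=g$ given by Proposition \ref{prop:poisson}. By Lemma \ref{lem:rigid}, for a.e.\ $x$,
\[
-\mathcal L_\alpha u(x)+f(x,\alpha,\mu)=-Lu(x)+g(x)=c\qquad\text{for all }\alpha\in A .
\]
So $(c,u,\mu,\upalpha)$ satisfies \eqref{eq:mfg} and (d) for every $\upalpha\in\mathcal A$. Properties (a), (b) and (c) follow from Proposition \ref{prop:measure}, Proposition \ref{prop:poisson} and Theorem \ref{thm:BKR}, respectively.

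\emph{Step 3. (The converse and uniqueness)} Let $(c',u',q,\upalpha)$ be any solution in (II). By Step 1, $q=\mu$ and $(q,\upalpha)$ is a minimizer. The first equation in \eqref{eq:mfg} then reads $Lu'+c'=g$. Proposition \ref{prop:poisson} gives $c'=c$ and $u'-u'(0)=u$.
\end{proof}

In Step 3 it is enough that $u'$ have polynomial growth and lie in $W^{r,2}_\loc$ for a single $r>1$, because Theorem \ref{thm:GT}(iii) then puts $u'$ in $\mathcal X$.

\subsection{Controlled drift and cost}

We now drop (B) and the convexity of $A$. Let $\mathcal P_d^{ac}=\{\mu\in\mathcal P_d:\mu\ll dx\}$, with the TV distance.

\smallskip
\emph{Assumptions (D).}
\begin{description}
\item[D1] $a$ does not depend on $\alpha$.
\item[D2] For each $x$, $b(x,\cdot)$ is continuous on $A$ and $f(x,\cdot,\cdot)$ is continuous on $A\times\mathcal P_d^{ac}$. The constant $K_\mu$ in (A5) is locally bounded on $\mathcal P_d^{ac}$.
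\item[D3] For each $x$ and $\mu\in\mathcal P_d^{ac}$, the set $\{(b(x,\alpha),t):\alpha\in A,\ t\ge f(x,\alpha,\mu)\}$ is convex.
\end{description}
For instance, (D3) holds if $A$ is convex, $b$ is affine in $\alpha$, and $f$ is convex in $\alpha$.

\begin{theorem}\label{thm:control}
Assume (A) and (D), and let $\kappa=d+2-\chi$. Then (I) and (II) both hold, though not necessarily with the same pairs $(q,\upalpha)$. Two solutions in (II) with the same $q$ have the same $c$, and the same $u$ up to an additive constant.
\end{theorem}

Two more classical facts are needed. Let $\mathcal R$ be the set of relaxed controls, that is, Borel families $\sigma=(\sigma_x)_{x\in\R^m}$ of probability measures on $A$, modulo null sets. It is a convex, compact, metrizable subset of the dual of $L^1(\R^m;C(A))$ with the weak-$*$ topology; see \cite[Ch.~IV]{W} or \cite[\S2.4]{ABG}. By the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}, a set-valued map from $\mathcal R$ to itself with closed graph and nonempty convex values has a fixed point.

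\begin{proof}
For $\sigma\in\mathcal R$, let $b_\sigma(x)=\int_Ab(x,\alpha)\,d\sigma_x$, so that $b_\sigma\in\mathcal B$. Let $\mu_\sigma$ be the invariant measure of $L_{b_\sigma}$, and put $f_\sigma(x)=\int_Af(x,\alpha,\mu_\sigma)\,d\sigma_x$. Let $(c_\sigma,u_\sigma)$ solve \eqref{eq:poisson} for $(b_\sigma,f_\sigma)$. Then $c_\sigma=\langle f_\sigma,\mu_\sigma\rangle$.

\emph{Step 1. (Continuity)} Let $\sigma_n\to\sigma$, so that $b_{\sigma_n}\rightharpoonup b_\sigma$. Let $g_n$ be the sign of the density of $\mu_{\sigma_n}-\mu_\sigma$. Every subsequence has a further one along which $g_n\rightharpoonup g$ for some $g$. Along it, Propositions \ref{prop:poisson} and \ref{prop:measure}, applied to $(b_{\sigma_n},g_n)$ and to $(b_\sigma,g_n)$, give
\[
\|\mu_{\sigma_n}-\mu_\sigma\|_{TV}=\langle g_n,\mu_{\sigma_n}\rangle-\langle g_n,\mu_\sigma\rangle\to\langle g,\mu_\sigma\rangle-\langle g,\mu_\sigma\rangle=0 .
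\]
Hence $\mu_{\sigma_n}\to\mu_\sigma$ in TV. By (D2), compactness of $A$ and dominated convergence, $f(\cdot,\cdot,\mu_{\sigma_n})\to f(\cdot,\cdot,\mu_\sigma)$ in $L^1(B_N;C(A))$ for all $N$. Therefore $f_{\sigma_n}\rightharpoonup f_\sigma$, and $(c_{\sigma_n},u_{\sigma_n})\to(c_\sigma,u_\sigma)$ in $\R\times C^1_\loc$.

\emph{Step 2. (Proof of (I))} For $\mu=\mu_\sigma$, the set in (D3) is closed and convex, so it contains $(b_\sigma(x),f_\sigma(x))$. Theorem \ref{thm:sel} gives $\upalpha\in\mathcal A$ with
\begin{equation}\label{eq:pure}
b(x,\upalpha(x))=b_\sigma(x),\qquad f(x,\upalpha(x),\mu_\sigma)\le f_\sigma(x)\qquad\text{a.e.}
\end{equation}
The pair $(\mu_\sigma,\upalpha)$ is feasible and costs at most $c_\sigma$. Conversely, any feasible pair $(q,\upbeta)$ has cost $c_\tau$, where $\tau_x=\delta_{\upbeta(x)}$. Choosing $\sigma$ to minimize the continuous function $\sigma\mapsto c_\sigma$ on $\mathcal R$ proves (I).

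\emph{Step 3. (Proof of (II))} Put $h_\sigma(x,\alpha)=-b(x,\alpha)\cdot\nabla u_\sigma(x)+f(x,\alpha,\mu_\sigma)$ and
\[
J_N(\sigma,\tau)=\int_{B_N}\int_A\big(h_\sigma(x,\alpha)-\min_Ah_\sigma(x,\cdot)\big)\,d\tau_x\,dx .
\]
By Step 1, $\sigma\mapsto h_\sigma$ is continuous into $L^1(B_N;C(A))$. So $J_N$ is jointly continuous, and it is affine in $\tau$. The map
\[
\sigma\mapsto\{\tau\in\mathcal R:J_N(\sigma,\tau)=0\text{ for all }N\}
\]
thus has closed graph and convex values, which are nonempty by Theorem \ref{thm:sel}. At a fixed point $\sigma$ we have, a.e.,
\[
\min_{\alpha\in A}\{-\mathcal L_\alpha u_\sigma+f(\cdot,\alpha,\mu_\sigma)\}=-L_{b_\sigma}u_\sigma+f_\sigma=c_\sigma .
\]
The feedback $\upalpha$ in \eqref{eq:pure} therefore achieves this minimum, and the inequality in \eqref{eq:pure} is an equality. So $(c_\sigma,u_\sigma,\mu_\sigma,\upalpha)$ satisfies \eqref{eq:mfg}, (a) and (d). Properties (b) and (c) hold as before.

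\emph{Step 4. (Uniqueness)} Take two solutions with the same $q$, labelled so that $c_2\ge c_1$. Then
\[
-\mathcal L_{\upalpha_1}u_1+f(\cdot,\upalpha_1,q)=c_1,\qquad-\mathcal L_{\upalpha_1}u_2+f(\cdot,\upalpha_1,q)\ge c_2 .
\]
Hence $\mathcal L_{\upalpha_1}(u_1-u_2)\ge c_2-c_1\ge0$. By Lemma \ref{lem:liouville}, $u_1-u_2$ is constant, and so $c_1=c_2$.
\end{proof}

\subsection{Some remarks and examples}

Throughout this subsection $m=1$.

\begin{example}[The exponent $d+2-\chi$ is sharp]\label{ex:growth}
Let $d\ge1$, $\theta\in[0,d]$ and $0<\chi\le\theta+1$. Take $A$ to be a point, $a=1$, and
\[
b(x)=-xV_{\chi-2}(x)\ \text{ for }x\ge0,\qquad b(x)=-xV_{\theta-1}(x)\ \text{ for }x<0 .
\]
Then (A4) and (A6) hold, and neither $\chi$ nor $\theta$ can be improved. Let $v$ be smooth, with $v=0$ for $x\le0$ and $v=x^{d+2-\chi}$ for $x\ge1$. Put $f=v''+bv'$, which is $O(V_d)$. Then (A) holds, and (B), (C), (A*) and (I) are trivially true. By Proposition \ref{prop:poisson}, every solution $u\in\mathcal X$ of \eqref{eq:mfg} differs from $v$ by a constant. So (II) fails for every exponent smaller than $d+2-\chi$. In particular it fails for $d+1-\theta$ whenever $\chi<\theta+1$.
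\end{example}

\begin{example}[Both implications fail without convexity]\label{ex:nonconvex}
Let
\[
A=\{-1,1\},\qquad a=1,\qquad b(x,\alpha)=-x+\alpha\one_{[0,1]}(x),
\]
with $\chi=2$ and $\theta=d=1$, so that the two exponents agree. Let $\nu$ be the standard Gaussian measure. The invariant measure $\mu_\upalpha$ is proportional to $\exp\big(\int_0^x\upalpha\one_{[0,1]}\,dy\big)\,\nu$. Hence $e^{-2}\nu\le\mu_\upalpha\le e^2\nu$, and $\mu_\upalpha\ne\nu$ for every $\upalpha\in\mathcal A$.

With $G(x)=e^{-x^2}$, put
\[
U_\mu=G*(\mu-\nu),\qquad Q(\mu)=\langle U_\mu,\mu-\nu\rangle,\qquad\Psi(\mu)=4-(1+\mu(\R))^2 .
\]
The Fourier transform of $G$ is positive, so $Q(\mu)>0$ for $\mu\ne\nu$. The term $\Psi$ vanishes on probability measures and serves only to ensure (C). Consider the two costs
\[
f_1(x,\mu)=Q(\mu)+\Psi(\mu),\qquad f_2(x,\mu)=U_\mu(x)-\langle U_\mu,\mu\rangle+\Psi(\mu).
\]

\emph{All the assumptions of \cite{K} hold.} Assumptions (A) are clear. In (B) only $b$ has to be checked. Since $\upalpha^2=\upbeta^2=1$,
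\[
\|b(\cdot,\upalpha)-b(\cdot,\upbeta)\|^2_{L^2(\mu_\upalpha)}=2\int_0^1(\upalpha-\upbeta)\,\upalpha\,d\mu_\upalpha ,
\]
which is weak-$*$ continuous in $\upbeta$.

For (C), each $f_i$ is a continuous quadratic polynomial in $\mu$. At $\mu\ge0$ the derivative of $f_i-\Psi$ has norm at most $2(1+\mu(\R))$, while $D\Psi(\mu)[h]=-2(1+\mu(\R))h(\R)$. So $D_\mu f_i$ is bounded uniformly in $x$, and $D_\mu f_i[h]\le0$ for $h\ge0$.

For (A*), let $\|\cdot\|$ be the norm of $L^1(0,1)$. The interpolation inequality $\|\varphi'\|\le\frac14\|\varphi''\|+C\|\varphi\|$ and the bound $|b|\le2$ on $[0,1]$ give $\|\varphi'\|\le\frac12\|\mathcal L_\upalpha\varphi\|+2C\|\varphi\|$. Moreover $|\mathcal L_\upalpha\varphi-\mathcal L_\upbeta\varphi|\le2|\varphi'|\one_{[0,1]}$, and all the measures $\mu_\upalpha$ are comparable to $\nu$. So the graph norms on $C_0^\infty$ are equivalent, and the closures have the same domain.

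\emph{For $f_1$, (II) holds and (I) fails.} Any $\upalpha$ gives the solution $(Q(\mu_\upalpha),0,\mu_\upalpha,\upalpha)$. Every feasible pair has cost $Q(\mu_\upalpha)>0$. But for $\upalpha_n(x)=(-1)^{\lfloor nx\rfloor}$ we have $\mu_{\upalpha_n}\to\nu$ in TV, so the infimum is $0$.

\emph{For $f_2$, (I) holds and (II) fails.} Every feasible pair has cost $0$, which gives (I). Suppose that $(c,u,q,\upalpha)$ is a solution in (II), with any exponent $\kappa$. Then $c=0$ by (a), and \eqref{eq:mfg} reads
\[
u''-xu'=f_2(\cdot,q)-|u'|\one_{[0,1]} .
\]
The drift $-x$ has invariant measure $\nu$, so Proposition \ref{prop:measure} yields
\[
0=\langle f_2(\cdot,q)-|u'|\one_{[0,1]},\nu\rangle\le\langle f_2(\cdot,q),\nu\rangle=-Q(q).
\]
Thus $q=\nu$, which contradicts $q=\mu_\upalpha$.
\end{example}

\begin{remark}
Take the same data with $A=[-1,1]$. Then (A), (C), (A*) and (D) hold. For $f_1$, every feasible pair is part of a solution in (II), but only those with $q=\nu$ are minimizers. For $f_2$, every feasible pair is a minimizer, but (II) forces $q=\nu$. So minimizers and equilibria cannot be identified in Theorem \ref{thm:control}, even under (C) and (A*). These data are Lipschitz in $\alpha$, yet they violate (B) by Lemma \ref{lem:rigid}. Hence the H\"older conditions proposed in \cite[(3.2)--(3.3)]{K} do not imply (B).
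\end{remark}

\begin{remark}
Assumption (D1) cannot be dropped from Theorem \ref{thm:control}. Take $A=[1,2]$, $a=\alpha$, $b=-x$ and $f=(\alpha-\upbeta(x))^2$, where $\upbeta=1+\one_{(0,\infty)}$. The pair $(c,u)=(0,0)$ solves the first equation in \eqref{eq:mfg}, with feedback $\upbeta$. Step 4 above does not use (D1), so any solution in (II) has $u$ constant and $\upalpha=\upbeta$ a.e. The second equation then says that $(\upbeta q)'+xq$ is a constant $j$. Since the density $q$ is continuous, $\upbeta q$ is $C^1$, which forces $q(0)=0$. As $\upbeta q\ge0$, we get $j=0$. The resulting linear differential equation gives $q\equiv0$, a contradiction.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.

\bibitem{ABC} A.~Arapostathis, A.~Biswas and J.~Carroll, \emph{On solutions of mean field games with ergodic cost}, J. Math. Pures Appl. 107 (2017), 205--251.

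\bibitem{ABG} A.~Arapostathis, V.~S. Borkar and M.~K. Ghosh, \emph{Ergodic Control of Diffusion Processes}, Cambridge University Press, 2012.

\bibitem{AL} M.~Arisawa and P.-L. Lions, \emph{On ergodic stochastic control}, Comm. Partial Differential Equations 23 (1998), 2187--2217.

\bibitem{AFL} S.~Armstrong, B.~Fehrman and J.~Lin, \emph{Green function and invariant measure estimates for nondivergence form elliptic homogenization}, arXiv:2211.13279.

\bibitem{BC} M.~Bardi and A.~Cesaroni, \emph{Liouville properties and critical value of fully nonlinear elliptic operators}, J. Differential Equations 261 (2016), 3775--3799.

\bibitem{BKR} V.~I. Bogachev, N.~V. Krylov and M.~R\"ockner, \emph{On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions}, Comm. Partial Differential Equations 26 (2001), 2037--2080.

\bibitem{BKRS} V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner and S.~V. Shaposhnikov, \emph{Fokker--Planck--Kolmogorov Equations}, American Mathematical Society, 2015.

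\bibitem{BRS} V.~I. Bogachev, M.~R\"ockner and S.~V. Shaposhnikov, \emph{The Poisson equation and estimates for distances between stationary distributions of diffusions}, J. Math. Sci. 232 (2018), 254--282.

\bibitem{CCG} S.~Cacace, F.~Camilli and A.~Goffi, \emph{A policy iteration method for mean field games}, ESAIM Control Optim. Calc. Var. 27 (2021); arXiv:2007.04818.

\bibitem{F} B.~Fehrman, \emph{On the existence of an invariant measure for isotropic diffusions in random environment}, arXiv:1404.5274.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Classics in Mathematics, Springer, 2001.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006), 221--251.

\bibitem{Ke} A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

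\bibitem{K} H.~Kouhkouh, \emph{A viscous ergodic problem with unbounded and measurable ingredients. Part 2: Mean-Field Games}, arXiv:2311.04616, version of November 2023.

\bibitem{La} D.~Lacker, \emph{Mean field games via controlled martingale problems: existence of Markovian equilibria}, Stochastic Process. Appl. 125 (2015), 2856--2894.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.

\bibitem{PV} E.~Pardoux and A.~Yu. Veretennikov, \emph{On the Poisson equation and diffusion approximation. I}, Ann. Probab. 29 (2001), 1061--1085.

\bibitem{W} J.~Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, 1972.

\end{thebibliography}

\end{document}
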